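# A SHORT PROOF OF LEBOURG'S THEOREM ON GENERIC SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lebourg showed that, for a locally Lipschitzian function on an open subset of a separable topological vector space with the Baire property (every countable intersection of dense open sets is dense), four generic properties are equivalent: existence of directional derivatives, convexity of the outer tangent cone to the epigraph, Gâteaux differentiability, and single-valuedness of the generalized gradient. We give a short self-contained proof in the same generality. After the boundaries of countably many closed sets are discarded, the width of the generalized gradient is given by two formulas, from which the theorem can be read off.

**Introduction.** A Lipschitzian function need not be differentiable on a dense $G_\delta$ set, even on the real line. The main result of G. Lebourg's paper [**5**, Theorem (3.8)] characterizes, in separable Baire topological vector spaces, the locally Lipschitzian functions which are. We reprove it below as Theorem (3.2), assuming neither metrizability nor local convexity.

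The original proof rests on a mean value theorem for Clarke's generalized gradient [**2**] and then divides in two. One half passes from differentiability to smoothness by equicontinuity estimates and a category argument on the domain of the derivative [**5**, (2.3)–(2.6)]. The other treats directional derivatives and cones. It first makes a Dini derivative continuous by restriction to a residual set, and then runs another category argument inside that set [**5**, (3.5), (3.6)].

We work instead with one quantity, the width of the generalized gradient in a given direction. Generically it equals the gap between the upper and lower Dini derivatives, and it also measures the failure of convexity of the lower one. Both facts come from one family of closed sets, on which the difference quotients are confined between two rational numbers. The proof needs no mean value theorem for generalized gradients, no weak* compactness, and no continuity property of any derivative with respect to the base point. The only theorem quoted is that of Hahn–Banach.

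The contribution is the simplified argument; the statements are known. The setting, and the substance of the preliminary lemmas, come from [**2**], [**5**]. Proposition (2.2) amounts to Lemmas (3.6) and (3.7) of [**5**]. It has forerunners in Neugebauer's theorem on derivates [**6**] and Choquet's comparison of contingents and paratingents [**1**]. Discarding boundaries is the classical device behind Baire's theorem on functions of the first class.

The closest later work is that of Giles and Sciffer [**3**]. In separable Banach spaces they prove the generic equality of the upper Dini and Clarke derivatives, and they already deduce from it that Gâteaux differentiability is generically strict. Zajíček [**9**, Theorem 4.1] uses a countable decomposition akin to ours, at points where a linear derivative along a subspace is assumed to exist. Metric methods give finer exceptional sets for the passage from directional to Gâteaux derivatives [**4**], [**7**], [**8**]. These works concern Banach spaces, and we know of no proof of the whole theorem in its original generality other than Lebourg's.

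Section 1 unfolds the definitions, Section 2 contains the category argument, and Section 3 proves the theorem. Section 4 is a supplement, in which the same device gives the other differentiability criterion of [**5**].

**1. The width of the generalized gradient.** Let $E$ be a real topological vector space with dual $E^*$, let $\Omega\subset E$ be open, and let $f:\Omega\to\mathbf R$. For $t>0$ and $y,\,y+th\in\Omega$, write $f_t(y)(h)=t^{-1}[f(y+th)-f(y)]$. For $x\in\Omega$ and $h\in E$, put

$$\underline df(x)(h)=\liminf_{t\downarrow0}f_t(x)(h),\qquad \overline df(x)(h)=\limsup_{t\downarrow0}f_t(x)(h),$$

$$\sigma_x(h)=\limsup_{y\to x,\ t\downarrow0}f_t(y)(h),$$

where $y=x$ is allowed. We assume throughout that $f$ is *locally Lipschitzian* in the sense of [**5**]: for each point of $\Omega$ there are a neighbourhood $A\subset\Omega$ of that point and a circled neighbourhood $U$ of $0$ such that $\sigma_z(h)$ is bounded for $(z,h)\in A\times U$.

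The function $f$ has a *directional derivative* at $x$ in the direction $h$ if $\underline df(x)(h)=\overline df(x)(h)$. It is *Gâteaux differentiable* at $x$ if $\underline df(x)=\overline df(x)\in E^*$. It is *smooth* at $x$ if the *generalized gradient* $\partial f(x)=\{u\in E^*\mid u\le\sigma_x\}$ has exactly one element.

LEMMA (1.1) *Each $\sigma_x$ is finite, sublinear and continuous, and*
$$\liminf_{y\to x,\ t\downarrow0}f_t(y)(h)=-\sigma_x(-h).\tag{1}$$

PROOF. Since $\sigma_x$ is positively homogeneous and bounded near $0$, it is finite. As $t\downarrow0$, the conditions $y\to x$ and $y+th\to x$ are equivalent. Hence the identity
$$f_t(y)(h+k)=f_t(y)(h)+f_t(y+th)(k)$$
gives subadditivity and, for $k=-h$, gives (1). A sublinear functional bounded near $0$ is continuous. □

In particular,
$$-\sigma_x(-h)\le\underline df(x)(h)\le\overline df(x)(h)\le\sigma_x(h).\tag{2}$$
We call the difference between the extreme terms,
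$$w_x(h)=\sigma_x(h)+\sigma_x(-h),$$
the *width* of $\partial f(x)$ in the direction $h$. It is nonnegative and continuous in $h$.

LEMMA (1.2) *The function $f$ is smooth at $x$ if and only if $w_x=0$. In that case it is Gâteaux differentiable at $x$.*

PROOF. By the Hahn–Banach theorem, for each $h$ there is a linear $u\le\sigma_x$ with $u(h)=\sigma_x(h)$, and $u$ is continuous because $\sigma_x$ is. Thus
$$\sigma_x(h)=\max_{u\in\partial f(x)}u(h),\qquad w_x(h)=\max_{u,v\in\partial f(x)}(u-v)(h).\tag{3}$$
This proves the first assertion. If $\partial f(x)=\{u\}$, both ends of (2) equal $u(h)$. □

We also need the Lipschitz condition as an inequality between values of $f$. For a function which is locally Lipschitzian in the usual sense on a normed space, (ii) below is immediate from the definition.

LEMMA (1.3) (i) *If $[y,y+k]\subset\Omega$ and $\sigma_z(k)\le c$ at each point $z$ of this segment, then $f(y+k)-f(y)\le c$.*

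(ii) *For each $x\in\Omega$ there is a circled neighbourhood $V$ of $0$ such that $x+V+V\subset\Omega$ and*
$$|f(y+tk)-f(y)|\le t\qquad(y\in x+V,\ k\in V,\ 0<t\le1).\tag{4}$$
*In particular, $f$ is continuous.*

PROOF. (i) Let $c'>c$. By the definition of $\sigma$, the function $s\mapsto f(y+sk)-c's$ is nonincreasing on a neighbourhood of each point of $[0,1]$, hence on $[0,1]$. Compare its values at $0$ and $1$, and let $c'\downarrow c$.

(ii) Take $A$ and $U$ for the point $x$, and rescale $U$ so that $\sigma_z(k)\le1$ on $A\times U$. Choose a circled neighbourhood $V\subset U$ of $0$ with $x+V+V\subset A$. The segment $[y,y+tk]$ lies in $A$, and $\sigma_z(\pm tk)\le t$ on it. Apply (i) in both directions. □

**2. Generic behaviour of the difference quotients.** From now on $E$ is a Baire space, and hence so is $\Omega$. A property holds *generically* if it holds on a dense $G_\delta$ subset of $\Omega$. The conjunction of countably many generic properties is generic.

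LEMMA (2.1) *Given countably many closed subsets of $\Omega$, a generic point of $\Omega$ is interior to each of them that contains it.*

PROOF. The boundary of a closed set is closed and nowhere dense. Remove these boundaries from $\Omega$. □

PROPOSITION (2.2) *For each fixed $h\in E$, generically in $x$,*
$$\underline df(x)(h)=-\sigma_x(-h),\qquad \overline df(x)(h)=\sigma_x(h).\tag{5}$$

PROOF. For rational $p<q$ and an integer $n\ge1$, let
$$F(p,q,n)=\{y\in\Omega\mid p\le f_t(y)(h)\le q\ \text{ whenever } 0<t<1/n \text{ and } y+th\in\Omega\}.$$
This set is closed in $\Omega$: since $f$ is continuous and $\Omega$ is open, a value of $t$ which violates the condition at $y$ also violates it near $y$.

Apply Lemma (2.1) to these sets, and let $x$ be one of the resulting points. If $p<\underline df(x)(h)$ and $q>\overline df(x)(h)$ are rational, then $x$ belongs to some $F(p,q,n)$, which is therefore a neighbourhood of $x$. Letting $y\to x$ and $t\downarrow0$, and using (1), we get $p\le-\sigma_x(-h)$ and $\sigma_x(h)\le q$. Since $p$ and $q$ were arbitrary, the two outer inequalities in (2) are equalities. □

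**3. The characterization in the separable case.** Let $\operatorname{epi}f=\{(y,\lambda)\in\Omega\times\mathbf R\mid f(y)\le\lambda\}$, and let $C(x)$ be its *outer tangent cone* at $(x,f(x))$. Thus $(h,\mu)\in C(x)$ means that $(x,f(x))+\,]0,\delta[\,W$ meets $\operatorname{epi}f$ for every $\delta>0$ and every neighbourhood $W$ of $(h,\mu)$.

LEMMA (3.1) *For every $x\in\Omega$, the cone $C(x)$ is the epigraph of $\underline df(x)$.*

PROOF. The point $(x,f(x))+t(k,\nu)$ lies in $\operatorname{epi}f$ exactly when $f_t(x)(k)$ is defined and at most $\nu$. So $(h,\mu)\in C(x)$ if and only if $\liminf_{k\to h,\,t\downarrow0}f_t(x)(k)\le\mu$. For $\varepsilon>0$ and all small $t$, inequality (4) at $y=x+th$ gives
$$|f_t(x)(k)-f_t(x)(h)|\le\varepsilon\qquad(k\in h+\varepsilon V).$$
Hence this lower limit equals $\underline df(x)(h)$. □

THEOREM (3.2) (LEBOURG) *Suppose that the topological vector space $E$ is separable and Baire, and that $f$ is locally Lipschitzian on the open set $\Omega\subset E$. Then each of these conditions implies the other three:*

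(a) *for each $h\in E$, the directional derivative of $f$ in the direction $h$ exists generically;*

(b) *generically, $C(x)$ is a closed convex cone;*

(c) *generically, $f$ is Gâteaux differentiable;*

(d) *generically, $f$ is smooth.*

PROOF. Lemma (1.2) gives (d) ⇒ (c). At a point of Gâteaux differentiability all directional derivatives exist, and $C(x)$ is a closed half-space by Lemma (3.1). So (c) implies (a) and (b).

Now fix $h\in E$. By Proposition (2.2) for $h$ and $-h$, we have generically
$$w_x(h)=\overline df(x)(h)-\underline df(x)(h),$$
$$w_x(h)=-\underline df(x)(h)-\underline df(x)(-h).$$
Under (a), the first formula gives $w_x(h)=0$ generically. Under (b), the function $\underline df(x)$ is generically convex by Lemma (3.1), and it vanishes at $0$. The second formula then gives $w_x(h)\le0$, so again $w_x(h)=0$ generically.

In either case, let $h$ run through a countable dense subset of $E$. For generic $x$ the continuous function $w_x$ vanishes on that subset, hence everywhere. By Lemma (1.2), this is (d). □

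**4. A supplement on uniform differentiability.** The original proof of (c) ⇒ (d) passes through [**5**, Theorem (2.2)], which does not assume separability and includes Fréchet differentiability in Banach spaces. We have not needed that theorem, but it too follows quickly from Lemma (2.1). The closed sets used for it are essentially those of [**5**, (2.4)].

Let $\mathcal S$ be a family of bounded subsets of $E$. We call $f$ *$\mathcal S$-differentiable* at $x$ if, for some $u\in E^*$, $f_t(x)\to u$ uniformly on each $S\in\mathcal S$ as $t\downarrow0$. We give $E^*$ the topology of uniform convergence on the members of $\mathcal S$.

THEOREM (4.1) (LEBOURG) *Let $E$ be a Baire topological vector space, $f$ a locally Lipschitzian function on an open set $\Omega\subset E$, and $\mathcal S$ a countable family of bounded sets whose union spans a dense subspace. Then $f$ is generically $\mathcal S$-differentiable if and only if, at a generic point, $\partial f$ is single-valued and continuous.*

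PROOF. By (3), $\partial f(x)=\{u\}$ with $\partial f$ continuous at $x$ if and only if the following holds: for all $S\in\mathcal S$ and $\varepsilon>0$, there is a neighbourhood $A$ of $x$ such that
$$u(h)-\varepsilon\le-\sigma_z(-h)\le\sigma_z(h)\le u(h)+\varepsilon\qquad(z\in A,\ h\in S).\tag{6}$$
Here (6) at $z=x$ forces $\partial f(x)=\{u\}$ because the union of $\mathcal S$ spans a dense subspace.

Suppose that (6) holds. As $S$ is bounded, $x+[0,t]S\subset A$ for small $t$. Lemma (1.3)(i), applied to $[x,x+th]$ in both directions, gives $|f_t(x)(h)-u(h)|\le\varepsilon$ for $h\in S$. This proves the "if" part.

Conversely, for $S\in\mathcal S$ and integers $m,n\ge1$, let $F(S,m,n)$ be the set of $y\in\Omega$ such that
$$|f_t(y)(h)-f_s(y)(h)|\le1/m$$
whenever $h\in S$, $s,t\in\,]0,1/n[$, and both quotients are defined. As in Proposition (2.2), these sets are closed in $\Omega$. Let $x$ be a point furnished for them by Lemma (2.1) at which $f$ has an $\mathcal S$-derivative $u$.

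Fix $S$ and $\varepsilon=1/m$. Choose $n$ so that $|f_t(x)-u|\le\varepsilon/2$ on $S$ for $t<1/n$. Then $F(S,m,n)$ contains $x$, and is therefore a neighbourhood of $x$. Take $V$ as in (4), and fix $s\in\,]0,1/n[$ with $sS\subset V$. Applying (4) at $x$ and at $x+sh$ gives
$$|f_s(y)(h)-f_s(x)(h)|\le2\varepsilon\qquad(y\in x+s\varepsilon V,\ h\in S).$$
Let $A$ be the interior of $F(S,m,n)\cap(x+s\varepsilon V)$. The three estimates together give $|f_t(y)(h)-u(h)|\le4\varepsilon$ for $y\in A$, $h\in S$ and $t<1/n$, whenever the quotient is defined. Letting $y\to z\in A$ and $t\downarrow0$, we obtain (6) with $4\varepsilon$ in place of $\varepsilon$. □

## References

1. G. Choquet, *Convergences*, Ann. Univ. Grenoble Sect. Sci. Math. Phys. **23** (1948), 57–112.

2. F. H. Clarke, *Generalized gradients and applications*, Trans. Amer. Math. Soc. **205** (1975), 247–262.

3. J. R. Giles and S. Sciffer, *Locally Lipschitz functions are generically pseudo-regular on separable Banach spaces*, Bull. Austral. Math. Soc. **47** (1993), 205–212.

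4. A. D. Ioffe, *Typical convexity (concavity) of Dini-Hadamard upper (lower) directional derivatives of functions on separable Banach spaces*, J. Convex Anal. **17** (2010), 1019–1032.

5. G. Lebourg, *Generic differentiability of Lipschitzian functions*, Trans. Amer. Math. Soc. **256** (1979), 125–144.

6. C. J. Neugebauer, *A theorem on derivates*, Acta Sci. Math. (Szeged) **23** (1962), 79–81.

7. D. Preiss and L. Zajíček, *Directional derivatives of Lipschitz functions*, Israel J. Math. **125** (2001), 1–27.

8. L. Zajíček, *Gâteaux and Hadamard differentiability via directional differentiability*, arXiv:1211.2604 (2012).

9. L. Zajíček, *Fréchet differentiability via partial Fréchet differentiability*, arXiv:2209.12679 (2022).
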